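# On the Efficiency of Budget-Balanced Monotone Tariffs in Aggregative Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each time slot of a charging game is billed at its own unit cost, a polynomial of degree at most $k$ with nonnegative coefficients. The worst-case price of anarchy of a large population is then $4/3$ for $k=1$, and grows like $k/\ln k$. We ask how much of this loss can be removed by spreading the same total bill differently over the slots. The tariff must be nonnegative and monotone, must recover the cost exactly at every positive load, and is evaluated against all convex constraints of the agents. We show that the best achievable asymptotic price of anarchy i) equals one if and only if $k\le3$, a threshold that becomes $24$ when the unit costs have no constant term; ii) is at most $\rho$ whenever $\rho\ge3$ and $k\le\rho^2\ln\rho$; iii) is $(1+o(1))\sqrt{2k/\ln k}$ as $k\to\infty$. For $M$ agents with uniformly bounded constraint sets, the upper bounds hold up to a factor $1+O(1/M)$.

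## I. Introduction

Load-dependent prices turn the scheduling of electric vehicles, and of other flexible loads, into an aggregative game. An operator who steers the agents to an equilibrium needs to know how its cost compares with the optimum. Equilibria of large fleets are optimal for identical vehicles with simple constraints [2], and for heterogeneous vehicles when prices are linear in the total demand [3]. Bounds for affine prices are given in [4].

Paccagnan, Parise and Lygeros [1] studied this question for arbitrary convex constraints. They proved that the price of anarchy (PoA) tends to one for symmetric linear prices, which may couple different slots, and for pure monomials. For general slot-by-slot prices they obtained the anarchy value of routing games [5], [6]. For polynomials of degree at most $k$ with nonnegative coefficients, this bound is tight and equals
$$\alpha_k=\big[1-k(k+1)^{-(k+1)/k}\big]^{-1}\sim k/\ln k .$$

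The social cost in [1] is the total bill. Since prices may couple the slots, many price functions generate the same bill, and hence the same optimum, but different equilibria. This paper asks *which of them is best*. We keep the requirement that prices be monotone, on which both the analysis in [1] and distributed equilibrium algorithms [7] rest.

The familiar remedies do not answer this question. Marginal cost pricing [8] is efficient and monotone, but collects up to $k+1$ times the cost. Billing in proportion to daily energy [9] recovers the cost exactly, but its efficiency relies on each agent's energy being fixed. Cost-sharing protocols such as those of [10] balance each resource separately and may treat agents differently. The closest earlier idea is to scale all marginal costs by a common factor until the budget balances, a classical rule of cost allocation [11]. This rule is efficient. To our knowledge, neither its monotonicity nor the best monotone substitute for it has been studied.

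For unit costs in the polynomial class above, our contributions are the following.

1. The scaled marginal cost rule is monotone up to degree $3$, and up to degree $24$ if there are no constant terms. Beyond either threshold there are costs for which all balanced monotone tariffs stay bounded away from efficiency.
2. For every $\rho\ge3$ and $k\le\rho^2\ln\rho$, we construct a nonnegative, balanced and monotone tariff whose asymptotic PoA is at most $\rho$.
3. We prove a lower bound that matches this construction as $k\to\infty$, including the constant. Redistributing the bill thus reduces the worst case from $\alpha_k$ to $(1+o(1))\sqrt{2\alpha_k}$, and no further.

***Organization.*** Section II introduces the game and the admissible tariffs. Section III states the results, and Section IV interprets them for electric vehicles. The theorems are proved in the Appendix.

***Notation.*** $\mathbb R^n_{>0}$ and $\mathbb R^n_{\ge0}$ are the open and closed positive orthants. A map $p$ is monotone if $(p(v)-p(w))^\top(v-w)\ge0$ for all $v,w$. A dot denotes the derivative along an arbitrary smooth curve. A $C^1$ map on $\mathbb R^n_{>0}$ is therefore monotone if and only if $\dot y^\top\dot p\ge0$ always holds.

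## II. Problem formulation

Each of $M$ agents chooses a schedule $x^i\in\mathcal X^i$ over $n$ slots. Given an inflexible demand $d\in\mathbb R^n_{\ge0}$, the load is $y(x)=d+\frac1M\sum_i x^i$, and agent $i$ pays $p(y(x))^\top x^i$. Serving the load $y$ costs
$$J(y)=\sum_{t=1}^n y_t\,l_t(y_t).$$

**Assumption 1.** Each unit cost $l_t(y_t)=\sum_{j=0}^k a_{tj}y_t^j$ is a nonzero polynomial with $a_{tj}\ge0$.

We write $J_{tj}(y)=a_{tj}y_t^{j+1}$, so that $J=\sum_{t,j}J_{tj}$.

**Assumption 2.** The sets $\mathcal X^i$ are nonempty, closed and convex. They lie in a compact convex set $\mathcal X_0\subset\mathbb R^n_{\ge0}$, independent of $M$, with $\mathcal X_0+d\subset\mathbb R^n_{>0}$.

### A. Nash equilibrium, social optimizer and admissible tariffs

**Definition 1 (Nash equilibrium, social optimizer).** A feasible profile is a Nash equilibrium if no agent can lower its payment by changing its own schedule, accounting for its effect on the load. It is a social optimizer if it minimizes $J(y(x))$.

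**Definition 2 (Tariffs).** A tariff is a $C^1$ map $p:\mathbb R^n_{>0}\to\mathbb R^n$. It is *balanced* if $p(y)^\top y=J(y)$ for all $y$. It is *admissible* if it is balanced, monotone and nonnegative.

A tariff may depend on the unit costs, but not on $M$, $d$ or the constraint sets. For every balanced tariff, $J$ is the social cost used in [1]. The slot-by-slot tariff $l(y)=(l_t(y_t))_{t=1}^n$ is admissible.

Monotonicity also protects against multiple equilibria when agents have private costs, such as battery wear. Suppose it fails for a pair $v,w$, and place identical price-taking agents on the segment $[v,w]$, with $d=0$. Give them a quadratic private cost whose slopes along the segment cancel those of the bill at both ends. This cost is strictly convex, yet both $v$ and $w$ are equilibria. As in [1], our efficiency results concern the game without private costs.

## III. Price of anarchy under balanced tariffs

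Let $\mathrm{PoA}_M$ be the largest ratio between the cost $J$ at a Nash equilibrium and at a social optimizer, whenever an equilibrium exists. For a balanced tariff, define
$$\alpha(p)=\sup\Big\{\frac{J(v)}{J(w)}\;:\;v,w\in\mathbb R^n_{>0},\ \ p(v)^\top(w-v)\ge0\Big\}.\tag{1}$$
Lemma 1 in Appendix A shows that $\alpha(p)$ is exactly the worst asymptotic PoA over all games satisfying Assumption 2. It also gives, with an explicit constant $C$,
$$\mathrm{PoA}_M\le\alpha(p)\,(1-C/M)^{-(k+1)}\qquad\text{for }M>C.\tag{2}$$
The quantity to be compared with $\alpha_k$ is therefore
$$\alpha_k^\star=\sup_{n,\;l_1,\dots,l_n}\ \ \inf_{p\text{ admissible}}\alpha(p),$$
where the unit costs range over Assumption 1.

### A. Unit costs of low degree

The scaled marginal cost rule [11] is
$$p^\star(y)=\frac{J(y)}{y^\top\nabla J(y)}\,\nabla J(y).$$

**Theorem 1 (Full efficiency and sharp thresholds).** *Let Assumption 1 hold.*

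*a) A balanced tariff satisfies $\alpha(p)=1$ if and only if $p=p^\star$.*

*b) The tariff $p^\star$ is admissible if $k\le3$. It is also admissible if $k\le24$ and $l_t(0)=0$ for all $t$.*

*c) Let $n=2$, and let $(l_1,l_2)$ be $(1,y_2^4)$ or $(y_1,y_2^{25})$. Then the infimum of $\alpha(p)$ over balanced monotone tariffs is larger than one.*

*In particular, $\alpha^\star_k=1$ if and only if $k\le3$.*

Part a) is the classical first-order argument. The new statements are b) and c).

**Remark 1.** Symmetry of the price Jacobian is what yields efficiency in [1, Theorem 1], and the bounds of [12] deteriorate with asymmetry. Here, any improvement on $l$ *requires* asymmetry. Indeed, a balanced monotone tariff with symmetric Jacobian is the gradient of a convex function $\Phi+\psi$, where $\Phi(y)=\sum_t\int_0^{y_t}l_t$. Balance makes $\psi$ constant along rays, so $\psi(y)=\lim_{s\downarrow0}(\Phi+\psi)(sy)$ is convex. Hence $\psi(w)=\psi(sw)\ge\psi(v)+s\nabla\psi(v)^\top w$ for all $s>0$. Letting $s\downarrow0$ shows that $\psi$ is constant, and $p=l$.

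### B. Unit costs of arbitrary degree

Fix $\rho\ge3$, and set $\delta=1/\rho$ and $q=2\rho$. Split the cost into its low-degree and high-degree parts,
$$L=\sum_t\sum_{j\le q}J_{tj},\qquad H=\sum_t\sum_{j>q}J_{tj}.$$
If one part vanishes identically, we take $p=l$. Otherwise, the tariff waives a portion of $L$ and collects it through the high-degree terms, starting well before these become expensive.

For a load $y$ and an auxiliary scalar $f>0$, let $\tau>0$ be the unique solution of $\tau H(y/\tau)=f$. Define
$$\zeta=\frac y\tau,\qquad \nu=\frac{\zeta^\top\nabla H(\zeta)}{H(\zeta)}-1,\qquad 
g=(1-\delta)\begin{cases}\tau,&\tau\le1,\\ \exp\big((1-\tau^{-q})/q\big),&\tau\ge1,\end{cases}$$
and
$$z(y,f)=\frac g\nu\,\nabla H(\zeta),\qquad \theta(y,f)=g\Big(1+\frac1\nu\Big).\tag{3}$$
The scalar $f=f(y)$ is then determined by
$$f=L(\theta y)/\theta,\qquad\theta=\theta(y,f),\tag{4}$$
and the tariff is
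$$p(y)=\int_\theta^1\nabla L(sy)\,ds+\int_0^1\nabla H(sy)\,ds+z .\tag{5}$$
With $\theta=0$ and $z=0$, formula (5) would be the Aumann–Shapley price [13], which here coincides with $l$.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, with $\rho\ge3$ and $k\le\rho^2\ln\rho$. The tariff above is well defined and admissible, and $\alpha(p)\le\rho$. Under Assumption 2 it follows that $\mathrm{PoA}_M\le\rho\,(1-C/M)^{-(k+1)}$ for $M>C$.*

**Remark 2.** If no $l_t$ is constant, the proofs show that the tariffs of Theorems 1b) and 2 have positive definite, locally Lipschitz Jacobians. They then satisfy the strong monotonicity required in [1, Assumption 1] on $\mathcal X_0+d$. Moreover, the gradient of an agent's payment in its own schedule is monotone with modulus $c_1/M-c_2/M^2$, for constants $c_1>0$ and $c_2$. Nash equilibria therefore exist for large $M$ [14].

### C. A matching lower bound

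**Theorem 3 (Square-root law).** *Let $n=2$, $l_1=y_1^k$ and $l_2=1$. For every $a\in(0,1)$ and all sufficiently large $k$, every balanced monotone tariff satisfies $\alpha(p)>a\sqrt{2k/\ln k}$. Consequently,*
$$\alpha_k^\star=(1+o(1))\sqrt{\frac{2k}{\ln k}}\qquad\text{as }k\to\infty .$$

**Remark 3.** The lower bound uses neither the sign nor the continuity of the prices. It does need both balance and monotonicity. The tariffs $\nabla J$ and $p^\star$ are efficient in every degree, and each of them always has one of these two properties.

## IV. Application to charging of electric vehicles

The following table compares the worst-case asymptotic PoA of slot-by-slot billing with the guarantees above. These guarantees cover heterogeneous vehicles with deadlines, power limits and ramping limits.

| Degree $k$ | 1 | 2 | 3 | 9 | 22 | 40 | 230 |
|---|---|---|---|---|---|---|---|
| Slot-by-slot, $\alpha_k$ | 1.33 | 1.63 | 1.90 | 3.30 | 5.86 | 9.02 | 36.2 |
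| Redistributed, $\alpha_k^\star$ | 1 | 1 | 1 | $\le3$ | $\le4$ | $\le5$ | $\le10$ |

*Case 1: a flat slot and a congested slot.* Consider the two-slot analogue of Case 2 in [1], with $l_1=1$, $l_2=y_2$, $d=0$, and $M\ge2$ vehicles that each need at least one unit of energy. Under slot-by-slot billing, each vehicle charges $M/(M+1)$ in the second slot. The resulting cost is $\frac43\big(1-\frac{M}{(M+1)^2}\big)$ times the optimum. The redistributed tariff is
$$p^\star(y)=\frac{y_1+y_2^2}{y_1+2y_2^2}\begin{bmatrix}1\\2y_2\end{bmatrix}.$$
Under it, the optimal schedule $w=(\frac12,\frac12)$ is an exact Nash equilibrium. Indeed, a vehicle whose deviation moves the load to $y$ pays
$$J(y)+(M-1)\,p^\star(y)^\top(y-w)\ge J(w),$$
because $\nabla J(y)^\top(y-w)\ge J(y)-J(w)\ge0$.

*Case 2: time-dependent charging efficiency.* For nonnegative tariffs, the lower bounds of Theorems 1c) and 3 are realized by identical vehicles with constraints
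$$0\le x_t\le\tilde x_t,\qquad b_1x_1+b_2x_2\ge\beta,$$
where the efficiencies $b_t>0$ are unknown to the operator. To see this, take $v,w$ with $p(v)^\top(w-v)>0$ and $J(w)<J(v)$. One entry of $w-v$ is negative, and the other is positive and has a positive price. Choose $\tilde x_t=\max\{v_t,w_t\}$ and $b^\top v=b^\top w=\beta$. The feasible set is the triangle with vertices $v,w,\tilde x$, on which $v$ is the only minimizer of $p(v)^\top x$. The proof of Lemma 1b) then applies.

*Case 3: fixed total energy.* The lower bounds do not apply if the operator knows that $\sum_ty_t$ is fixed, and asks for monotonicity only on the feasible set. It can then subtract a common amount from all marginal costs to balance the budget, without affecting the choice of any price-taking agent. Like the counterexample in [1, Theorem 2], our impossibility results concern prices that must work for all convex constraints.

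## V. Conclusions

Much of the inefficiency of charging games comes from the way the bill is assigned to the slots. For polynomial unit costs with nonnegative coefficients and general convex constraints, a monotone redistribution of the same bill removes the asymptotic loss entirely up to degree three. For large degrees, the best such redistribution achieves $(1+o(1))\sqrt{2\alpha_k}$. We have not determined the exact value of $\alpha_k^\star$ for a fixed $k\ge4$, nor its growth rate when constant terms are excluded.

## Appendix A: Characterization of the worst case

Let $R=\max_{x\in\mathcal X_0}\|x\|$. Let $\lambda$ be a Lipschitz constant of $p$ on $\mathcal X_0+d$, and let $\hat J>0$ be the minimum of $J$ on that set.

**Lemma 1.** *Let Assumption 1 hold and let $p$ be balanced.*

*a) Under Assumption 2, inequality (2) holds with $C=2\lambda R^2/\hat J$.*

*b) For every $a<\alpha(p)$ there is a sequence of games with identical agents, satisfying Assumption 2, such that $\mathrm{PoA}_M>a$ for all large $M$.*

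*Proof.* a) Let $x_{\rm N}$ be a Nash equilibrium and $x_{\rm S}$ a social optimizer, with loads $v$ and $w$. For every agent,
$$p(v)^\top x^i_{\rm N}\le p\Big(v+\frac{x^i_{\rm S}-x^i_{\rm N}}M\Big)^{\!\top}x^i_{\rm S}\le p(v)^\top x^i_{\rm S}+\frac{2\lambda R^2}M .$$
Averaging over $i$ and adding $p(v)^\top d$ gives $p(v)^\top w\ge(1-C/M)J(v)$. The pair $v$, $w/(1-C/M)$ is therefore feasible in (1). The claim follows from $J(sw)\le s^{k+1}J(w)$ for $s\ge1$.

b) Take $v,w$ feasible in (1) with $J(v)/J(w)>a$. Since $p(v)^\top w\ge J(v)>0$, we can scale $w$ up slightly so that $p(v)^\top(w-v)>0$ while the ratio stays above $a$.

Let $d=0$. Give all agents the same polytope in $\mathbb R^n_{>0}$, containing $w$ and having $v$ as the only minimizer of $p(v)^\top x$. The segment $[v,w]$ is one such polytope. There is $\mu>0$ such that $p(v)^\top(x-v)\ge\mu\|x-v\|$ on it. If all agents play $v$, a deviation to $x$ raises the payment by at least $(\mu-\lambda R/M)\|x-v\|$. This profile is thus a Nash equilibrium for large $M$, while the load $w$ is feasible. $\blacksquare$

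## Appendix B: Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1**

**a)** If $p^\star(v)^\top(w-v)\ge0$, then $\nabla J(v)^\top(w-v)\ge0$, and $J(w)\ge J(v)$ by convexity. Conversely, let $\alpha(p)=1$. Every $v$ then minimizes $J$ over the positive loads in the half-space $p(v)^\top(w-v)\ge0$. Hence $\nabla J(v)$ is a multiple of $p(v)$, and balance determines the factor.

**b)** Only monotonicity needs proof. Let $D=y^\top\nabla J=\sum(j+1)J_{tj}$ and $h=J/D$. Denote by $\langle\cdot\rangle$ the average over the pairs $(t,j)$ with weights $(j+1)J_{tj}/D$. Write $\dot y_t=y_t\xi_t$ and $\bar\xi=\langle\xi\rangle$. Then
$$h=\Big\langle\frac1{j+1}\Big\rangle,\quad \dot J=D\bar\xi,\quad \dot h=\bar\xi-h\langle(j+1)\xi\rangle,\quad \dot y^\top\nabla^2J\,\dot y=D\langle j\xi^2\rangle .$$
Since $\dot y^\top\dot p^\star=h\,\dot y^\top\nabla^2J\,\dot y+\dot h\dot J$, we obtain
$$\frac{\dot y^\top\dot p^\star}{J}=\Big\langle j\Big(\xi-\frac{\bar\xi}2\Big)^2\Big\rangle+\bar\xi^{\,2}\Big(\frac1h-1-\frac{\langle j\rangle}4\Big).\tag{6}$$

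If all degrees satisfy $j\le3$, then $\frac1h-1\ge1-h=\langle \frac j{j+1}\rangle\ge\frac{\langle j\rangle}4$, so (6) is nonnegative.

Suppose now that all degrees satisfy $1\le j\le24$, and let $s=25-\langle j\rangle\in[1,24]$. By convexity, $\frac1j\le\frac{25-j}{24}$ and $\frac1{j+1}\le\frac{26-j}{50}$ on $[1,24]$. Thus $\langle1/j\rangle\le s/24$ and $h\le(s+1)/50$. By the Cauchy–Schwarz inequality, the first term of (6) is at least $\bar\xi^2/(4\langle1/j\rangle)$. Therefore (6) is at least
$$\frac{\bar\xi^2}4\Big(\frac{24}s+\frac{200}{s+1}+s-29\Big)=\frac{\bar\xi^2}4\cdot\frac{s(s-14)^2+24-s}{s(s+1)}\ge0 .$$

If no $l_t$ is constant, then $h<1$, and in both cases (6) is positive when $\bar\xi\ne0$. When $\bar\xi=0$ and $\xi\ne0$, it equals $\langle j\xi^2\rangle>0$. This gives the positive definiteness used in Remark 2.

**c)** We first check that $p^\star$ is not monotone.

- For $(1,y_2^4)$, take $y=(35,1)$ and $\xi=(\frac{15}{14},\frac12)$. The weights are $(\frac78,\frac18)$, so $\bar\xi=1$, $h=\frac9{10}$ and $\langle j\rangle=\frac12$. Then (6) equals $\frac19-\frac18<0$.
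- For $(y_1,y_2^{25})$, take $y=(\sqrt{13},1)$ and $\xi=(\frac32,\frac12)$. The weights are equal, so $\bar\xi=1$, $h=\frac7{26}$ and $\langle j\rangle=13$. Then (6) equals $\frac12+\frac{19}7-\frac{13}4=-\frac1{28}$.

Suppose that balanced monotone tariffs $p_i$ satisfy $\alpha(p_i)\to1$. Fix $v$, and let $u$ be a limit point of $u_i=p_i(v)/\|p_i(v)\|$. By (1), $u^\top(w-v)>0$ implies $J(w)\ge J(v)$, which forces $u=\nabla J(v)/\|\nabla J(v)\|$. Balance then gives $p_i(v)=J(v)u_i/(u_i^\top v)\to p^\star(v)$. A pointwise limit of monotone maps is monotone, which is a contradiction. $\blacksquare$

**Proof of Theorem 2**

We use the scalar inequalities of Lemma 2 below. For positive loads $v,w$, put $r_t=w_t/v_t$. Then $l(v)^\top(w-v)=\sum J_{tj}(v)(r_t-1)$ and $J_{tj}(w)=r_t^{j+1}J_{tj}(v)$.

If $H\equiv0$, Lemma 2a) gives $l(v)^\top(w-v)\le J(w)-\delta J(v)$. If $L\equiv0$, Lemma 2b) gives $l(v)^\top(w-v)\le\frac\delta2J(w)-\delta^2J(v)$. In both cases $\alpha(l)\le\rho$.

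Assume now that both parts are present, and call $p^L$ and $p^H$ the two integrals in (5). We show that the tariff is a feedback interconnection of two monotone blocks, in the manner of the passivity theorem [15].

*Step 1: basic properties.* The function $\tau\mapsto\tau H(y/\tau)=\sum_{t,\,j>q}J_{tj}(y)\tau^{-j}$ decreases from $\infty$ to $0$ with negative derivative. Hence $\tau$ is a smooth function of $(y,f)$.

In this proof, $\langle\cdot\rangle$ is the average over the pairs $(t,j)$ with $j>q$, with weights $J_{tj}(\zeta)/H(\zeta)$. In particular, $\nu=\langle j\rangle>q\ge6$. The function $g(\tau)$ is increasing, has a locally Lipschitz derivative, and satisfies
$$g-\tau g'=bg,\qquad b=\max\{0,1-\tau^{-q}\}.$$
Using $2/q=\delta$, we get
$$g\le(1-\delta)\tau,\qquad 0<g<\theta\le(1-\delta)e^{2/q}<1,\qquad z^\top y=\theta f .\tag{7}$$

*Step 2: the high-degree block.* Treat $y$ and $f$ as independent variables. We claim that
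$$Q:=\dot y^\top(\dot p^H+\dot z)-\dot f\dot\theta\ \ge\ \tfrac12\,\dot y^\top\dot p^H\ \ge\ 0.\tag{8}$$
In this step, $H$ and its derivatives are evaluated at $\zeta$. Let $\kappa=g/\nu$ and $E=\zeta^\top\nabla H-H=\nu H$. Then
$$y=\tau\zeta,\quad f=\tau H,\quad z=\kappa\nabla H,\quad\theta=g+\kappa,\quad\kappa E=gH,\quad\dot E=\zeta^\top\nabla^2H\,\dot\zeta .$$
Expanding the products, and then differentiating $\kappa E=gH$, gives
$$\begin{aligned}\dot y^\top\dot z-\dot f\dot\theta&=\tau\kappa\,\dot\zeta^\top\nabla^2H\,\dot\zeta+\dot\tau(\kappa\dot E+E\dot\kappa)-\tau\dot H\dot g-H\dot\tau\dot g\\&=\tau\kappa\,\dot\zeta^\top\nabla^2H\,\dot\zeta+bg\,\dot\tau\dot H .\end{aligned}$$
Write $\dot\zeta_t=\zeta_t\xi_t$, $\dot\tau=\tau\eta$ and $u=j/\nu$. Then $\dot y^\top\dot p^H=f\langle j\tau^j(\xi+\eta)^2\rangle$, and
$$Q=f\big\langle j\tau^j(\xi+\eta)^2\big\rangle+fg\big\langle(j+1)(u\xi^2+b\eta\xi)\big\rangle .$$

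If $\tau\le1$, then $b=0$ and (8) follows. If $\tau>1$, set $W=\tau^q/4$. Since $\frac12j\tau^j\ge g(j+1)W$, it suffices to prove
$$\big\langle(j+1)\big[W(\xi+\eta)^2+u\xi^2+b\eta\xi\big]\big\rangle\ge0 .\tag{9}$$
Minimizing over $\xi$, and using $4W(1-b)=1\ge b^2$, the square bracket is at least
$$\eta^2\,\frac{4W(u-b)-b^2}{4(W+u)}\ \ge\ \eta^2\,\frac{W(u-1)}{W+u}.$$
The function $\varphi(j)=(j+1)/(W+j/\nu)$ is increasing because $W\nu>1$. As $\langle u\rangle=1$,
$$\langle(u-1)\varphi(j)\rangle=\langle(u-1)(\varphi(j)-\varphi(\nu))\rangle\ge0.$$
This proves (9), and hence (8). Taking $\dot y=0$ in (8) shows that $\partial\theta/\partial f\le0$.

*Step 3: admissibility.* Let
$$\Lambda(y,\theta)=L(\theta y)/\theta=\sum_{t,\,j\le q}\theta^jJ_{tj}(y).$$
For $\theta\in(0,1)$, this is positive, nondecreasing in $\theta$, and at most $L(y)$. The function $f\mapsto f-\Lambda(y,\theta(y,f))$ therefore has derivative at least one, is negative for small $f$, and is positive for large $f$. Thus (4) has a unique solution. By the implicit function theorem, $p$ is $C^1$ with a locally Lipschitz Jacobian.

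The tariff is nonnegative because $\theta<1$. By (4) and (7), it is balanced:
$$p(y)^\top y=L(y)-L(\theta y)+H(y)+\theta f=J(y).$$
Differentiating (4) gives $\dot f=\nabla L(\theta y)^\top\dot y+\partial_\theta\Lambda\,\dot\theta$. Hence
$$\dot y^\top\dot p^L+\dot f\dot\theta=\int_\theta^1s\,\dot y^\top\nabla^2L(sy)\,\dot y\,ds+\partial_\theta\Lambda\,\dot\theta^2\ge0 .\tag{10}$$
Adding (8) and (10) yields $\dot y^\top\dot p\ge0$. If no $l_t$ is constant and $\dot y\ne0$, then either the integral in (10) or $\dot y^\top\dot p^H$ is positive, as claimed in Remark 2.

*Step 4: efficiency.* Evaluate $f,\tau,\zeta,\theta,z$ at the load $v$. Lemma 2c) with (4), and Lemma 2b), give respectively
$$p^L(v)^\top(w-v)\le(1-\theta)\big[L(w)-f-\delta(L(v)-f)\big],$$
$$p^H(v)^\top(w-v)\le\tfrac\delta2H(w)-\delta^2H(v).$$
By convexity, $\nabla H(\zeta)^\top w\le H(w)+\nu H(\zeta)$. Together with $H(\zeta)=f/\tau$ and (7), this gives
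$$z^\top(w-v)\le\tfrac\delta2H(w)+(1-\delta-\theta)f .$$
Summing the three bounds,
$$p(v)^\top(w-v)\le(1-\theta)L(w)+\delta H(w)-\delta B,\tag{11}$$
where $B=(1-\theta)L(v)+\theta f+\delta H(v)$. Let $\chi=\max\{1-\theta,\delta\}$. We show that $B\ge\chi J(v)$.

- If $1-\theta\le\delta$, Lemma 2a) gives
$$(1-\theta)L(v)+\theta f=\sum_{t,\,j\le q}(1-\theta+\theta^{j+1})J_{tj}(v)\ge\delta L(v),$$
so $B\ge\delta J(v)$.
- If $1-\theta>\delta$, then $g<1-\delta$, so $\tau<1$ and $H(v)\le\tau^2H(\zeta)=\tau f$. It follows that $\theta f\ge(1-\delta)\tau f\ge(1-\delta)H(v)$, so $B\ge(1-\theta)J(v)$.

Thus (11) gives $p(v)^\top(w-v)\le\chi\,(J(w)-\delta J(v))$, and $\alpha(p)\le\rho$. The finite-population bound is (2). $\blacksquare$

**Lemma 2.** *Let $\rho\ge3$, $\delta=1/\rho$, $q=2\rho$ and $r\ge0$, and let $j$ be an integer.*

*a) If $0\le j\le q$, then $r^{j+1}+1-r\ge\delta$.*

*b) If $q<j\le\rho^2\ln\rho$, then $r-1\le\frac\delta2r^{j+1}-\delta^2$.*

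*c) If $0\le j\le q$ and $0<\theta<1$, then*
$$(1-\theta^{j+1})(r-1)\le(1-\theta)\big[r^{j+1}-\theta^j-\delta(1-\theta^j)\big].$$

*Proof.* For real $m,\mu>0$, the weighted arithmetic–geometric mean inequality gives
$$r\le\mu+\frac{m^m}{(m+1)^{m+1}}\frac{r^{m+1}}{\mu^m}\le\mu+\frac{r^{m+1}}{e\,m\,\mu^m}.\tag{12}$$

a) The case $r\ge1$ is clear. For $r<1$, use (12) with $m=q$ and $\mu=1-\delta$. Since $eq(1-2/q)^q\ge6e(2/3)^6>1$, we get $r\le1-\delta+r^{q+1}\le1-\delta+r^{j+1}$.

b) Use (12) with $m=j$ and $\mu=1-\delta^2\ge e^{-1/(\rho^2-1)}$. It suffices to show that $j\,e^{1-j/(\rho^2-1)}\ge2\rho$. The left side is log-concave in $j$, so we check the two ends of the interval. At $j=2\rho$ the inequality holds because $2\rho<\rho^2-1$. At $j=\rho^2\ln\rho$ the left side is
$$\rho\ln\rho\cdot e^{1-\ln\rho/(\rho^2-1)}\ge e^{3/4}\rho>2\rho,$$
where we used $1\le\ln\rho\le\rho-1$.

c) For $j=0$ equality holds. For $j\ge1$, let $s=\frac{r-\theta}{1-\theta}$ and $\phi=\frac{r^j-\theta^j}{1-\theta^j}$. Since $1-\theta^{j+1}=(1-\theta^j)+\theta^j(1-\theta)$, the claim is equivalent to
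$$r\phi+1-s\ge\delta.$$
If $r\notin[\theta,1]$, convexity of $r^j$ gives $\phi\ge s$. The left side is then at least $1+s(r-1)\ge1$. If $r\in[\theta,1]$, then $0\le s\le r\le1$, and the binomial expansion of $(\theta+s(1-\theta))^j$ gives $\phi\ge s^j$. The left side is then at least $s^{j+1}+1-s$, and a) applies. $\blacksquare$

**Proof of Theorem 3**

Here $J(v)=v_1^{k+1}+v_2$. Every balanced tariff can be written as
$$p(v)=\big(v_1^k+c(v)v_2,\ \ 1-c(v)v_1\big)$$
for some scalar function $c$. Efficiency requires $c$ to be large where the first slot dominates the cost, and not too large where the second does. Monotonicity links the two requirements.

*Step 1: a consequence of monotonicity.* Use the coordinates $X=v_1^{(k-1)/2}$ and $\omega=v_2/v_1$, and let primes refer to a second load $v'$. We have
$$(p(v')-p(v))^\top(v'-v)=(v_1'^k-v_1^k)(v_1'-v_1)-(c'-c)\,v_1v_1'\,(\omega'-\omega).$$
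For $\omega<\omega'$, monotonicity therefore gives
$$c'-c\le\frac{(v_1'^k-v_1^k)(v_1'-v_1)}{v_1v_1'\,(\omega'-\omega)}.\tag{13}$$
Let $\gamma=4k/(k-1)^2$. As $v_1'-v_1\to0$, uniformly on compact subsets of $(0,\infty)$,
$$\frac{(v_1'^k-v_1^k)(v_1'-v_1)}{v_1v_1'}=(\gamma+o(1))(X'-X)^2 .$$
Divide the segment from $(X,\omega)$ to $(X',\omega')$ into $N$ equal parts, sum (13) over them, and let $N\to\infty$. This yields
$$c'-c\le\gamma\,\frac{(X'-X)^2}{\omega'-\omega}\qquad\text{whenever }\omega<\omega' .\tag{14}$$

Fix $\varepsilon\in(0,\frac12)$ so small that $a^2\frac{1+\varepsilon}{1-2\varepsilon}<(1-\varepsilon)^2$. Let $\rho=a\sqrt{2k/\ln k}$, with $k$ large enough that $\rho\ge1$. Suppose that $\alpha(p)\le\rho$. Then
$$J(w)\le J(v)/\rho\quad\Longrightarrow\quad p(v)^\top w\le J(v),\tag{15}$$
since otherwise a slightly smaller multiple of $w$ would contradict (1).

*Step 2: a load dominated by the first slot.* Take
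$$v'=\Big(1,\frac\varepsilon\rho\Big),\qquad w'=\Big(s',\frac{1-\varepsilon}\rho\Big),\qquad s'=\Big(\frac\varepsilon\rho\Big)^{1/(k+1)}.$$
Since $J(w')=1/\rho\le J(v')/\rho$, implication (15) applies and rearranges to
$$(1-c')\,\frac{1-\varepsilon-\varepsilon s'}\rho\le\Big(1+\frac\varepsilon\rho\Big)(1-s').$$
Using $1-s'\le\ln(\rho/\varepsilon)/k$, we obtain
$$1-c'\le\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac{\rho\ln(\rho/\varepsilon)}k .$$

*Step 3: a load dominated by the second slot.* Take $v=(\varepsilon,\frac{\varepsilon^2}{2\rho})$. Then $\omega'-\omega=\frac{\varepsilon}{2\rho}$ and $|X'-X|\le1$. By (14) and Step 2, $c\ge1-\Delta$, where
$$\Delta=\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac{\rho\ln(\rho/\varepsilon)}k+\frac{2\gamma\rho}\varepsilon .$$
Let
$$w=\Big(s,\frac{(1-\varepsilon)v_2}\rho\Big),\qquad s=\Big(\frac{\varepsilon v_2}\rho\Big)^{1/(k+1)} .$$
Then $J(w)=v_2/\rho\le J(v)/\rho$, and $\varepsilon\le s\le1$ for large $k$. Apply (15), discard the term $\varepsilon^k(s-\varepsilon)\ge0$, and divide by $v_2$:
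$$cs+\frac{(1-c\varepsilon)(1-\varepsilon)}\rho\le1 .$$
The left side increases with $c$, so we may replace $c$ by $1-\Delta$. It follows that
$$(1-\varepsilon)^2\le\rho\Delta+\rho(1-s).\tag{16}$$

As $k\to\infty$,
$$\frac{\rho^2\ln(\rho/\varepsilon)}k\to a^2,\qquad\gamma\rho^2\to0,\qquad\rho(1-s)\le\frac{\rho\ln(2\rho^2/\varepsilon^3)}k\to0 .$$
The right side of (16) does not depend on $p$ and tends to $a^2\frac{1+\varepsilon}{1-2\varepsilon}$. For large $k$ this contradicts the choice of $\varepsilon$, which proves the lower bound.

Finally, the solution of $\rho^2\ln\rho=k$ is $(1+o(1))\sqrt{2k/\ln k}$, so Theorem 2 gives the matching upper bound. $\blacksquare$
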